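# Polylogarithmic Revenue Loss in Finitely Repeated Ad Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

An auctioneer who does not know the bidders' value distribution must learn the reserve price while selling. Over $M$ auctions this costs $\Omega(\sqrt M)$ in revenue under truthful mechanisms, even if the distribution is regular and bounded and every value is revealed. We show that the cost almost disappears when winners pay their bids and the reserve price is chosen from two announced candidates by a hidden fair coin. We make three contributions. First, we prove that the coin opens a gap in the support of the equilibrium bids, and that the endpoints of this support determine a point of the value distribution. These endpoints can be estimated at rate $1/n$ from $n$ auctions, up to logarithms. Second, we give an algorithm that loses only $O(\log^4M)$ in total against the optimal auction, for bounded regular distributions, any click-through rates and any number of bidders exceeding the number of slots. The loss remains polylogarithmic for distributions with monotone hazard rate. Third, we show that both ingredients are needed: if the reserve price is revealed before bidding, the loss can be $\Omega(M^{1/3})$ even when winners pay their bids.

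## 1 Introduction

Online advertising is sold through position auctions that are repeated many times a day. Search engines have traditionally used the Generalized Second Price (GSP) auction, while most ad exchanges now charge winners their own bids. With independent and identically distributed (i.i.d.) regular values, the two formats earn the same revenue in their standard equilibria, and the right reserve price makes either one optimal (Myerson 1981; Edelman and Schwarz 2010). That reserve price depends on the value distribution, which the auctioneer has to learn.

Rong et al. (2017) asked how much this learning costs when GSP is repeated $M$ times. They sample with zero reserve price, convert the bids into values, and commit to an estimated reserve price. With the best sample size, their guarantee corresponds to a total loss of $\tilde O(M^{3/4})$. They left open what can be gained from non-zero reserve prices during sampling and from other models of bidder behavior.

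Adaptive algorithms lose $\tilde O(\sqrt M)$ on bounded values, in second-price auctions (Cesa-Bianchi, Gentile, and Mansour 2015) and in truthful position auctions (Roughgarden and Schrijvers 2016). The statistical limits behind such bounds are well understood. A $(1-\epsilon)$-optimal price for one buyer requires $\Theta(\epsilon^{-3})$ samples for regular distributions and $\Theta(\epsilon^{-3/2})$ for those with monotone hazard rate (MHR), and price experiments do not reduce these counts (Huang, Mansour, and Roughgarden 2018; Jin et al. 2026). Pay-your-bid auctions are usually regarded as harder, because recovering values requires the density of the bids (Guerre, Perrigne, and Vuong 2000). Chawla, Hartline, and Nekipelov (2017) avoid that step and estimate the revenue of rank-based auctions at rate $n^{-1/2}$. Feng et al. (2021) tune first-price reserves by gradient methods.

We show that bids can be far more informative than the values behind them. The only instrument we use is an *A/B test*: the auctioneer announces two reserve prices and selects one by a fair coin after the bids are in. Our contributions are as follows.

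First, we prove an exact identity. In an A/B test, nobody bids in some interval just below the higher reserve price, and the largest possible bid rises. The rise divided by the length of the gap is the expected click-through rate of the bidder type at which bids jump. This type can also be read from the gap.

Second, we turn the identity into an algorithm with competitive ratio $1-O(\log^4M/M)$. It changes the auction only $O(\log^3M)$ times, and $\tilde O(1/\epsilon)$ auctions suffice to find a $(1-\epsilon)$-optimal reserve price.

Third, we prove that the loss is polynomial if either the payment rule or the hidden coin is given up. For bounded regular distributions, the results are:

| Auction | Total loss in $M$ rounds |
|---|---|
| GSP as modeled by Rong et al., or any truthful mechanism | $\Omega(\sqrt M)$ (Theorem 11) |
| Pay-your-bid with revealed reserve prices and a strictly best slot | $\Omega(M^{1/3})$ (Theorem 12) |
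| Pay-your-bid with A/B tests | $O(\log^4M)$ (Theorem 5) |

Several earlier ideas are close to ours. The gain comes from the bidders' knowledge of the distribution, which specially designed mechanisms are known to elicit (Caillaud and Robert 2005; Azar, Chen, and Micali 2012). Feng, Hartline, and Li (2021) use this knowledge to beat truthful mechanisms by a constant factor with one sample. In *parametric* auction models, the boundary of the bid support is known to give rate $1/n$ (Donald and Paarsch 1993; Hirano and Porter 2003). Our model of A/B tests, in which bidders respond to the mixture, is that of Chawla, Hartline, and Nekipelov (2017). Secret reserve prices were studied by Elyakime et al. (1994), and by Andreyanov and Caoui (2022), whose seller revises the reserve price after seeing the current bids. To our knowledge, the identity and the polylogarithmic loss over a nonparametric class in a standard auction are new.

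## 2 Preliminaries

### 2.1 Pay-Your-Bid Position Auctions

There are $N$ bidders and $K<N$ slots with click-through rates $1=\theta_1\ge\dots\ge\theta_K>\theta_{K+1}=0$. Values per click are i.i.d. from a continuous distribution $F$ on $[0,\infty)$ with finite mean. Bids that meet the reserve price receive slots in descending order, and each winner pays her bid per click.

A bidder who beats each opponent with probability $u$ expects
$$x(u)=\sum_{j=1}^K\theta_j\binom{N-1}{j-1}(1-u)^{j-1}u^{N-j}$$
clicks. Differentiating gives
$$x'(u)=(N-1)\sum_{j=1}^K(\theta_j-\theta_{j+1})\binom{N-2}{j-1}(1-u)^{j-1}u^{N-1-j}.$$
Hence $0\le x'\le N$. Moreover, $x(u)/u^{N-K}$ is a polynomial that is positive on $[0,1]$, and $x'(u)/u^{N-K-1}$ is a polynomial that is positive on $[0,1)$.

Let $X(v)=x(F(v))$, and let $Y$ be a random variable with distribution function $X$. With a known reserve price $r$, the symmetric equilibrium bid of a value $v\ge r$ is
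$$\beta_r(v)=v-\frac{1}{X(v)}\int_r^vX(s)\,ds=E[\max\{r,Y\}\mid Y\le v].\tag{1}$$
We put $\beta_r(v)=v$ if $X(v)=0$. The function $\beta_r$ is continuous and nondecreasing, is strictly increasing on the support of $F$, and satisfies $r\le\beta_r(v)\le v$. Its limit at infinity is $m_r=E\max\{r,Y\}$.

### 2.2 Optimal Reserve Price for a Regular Distribution

Write $q=1-F$ and $P(v)=vq(v)$. We call $F$ *regular* if $h=1/q$ is convex where $q>0$. This is the usual requirement that the virtual value $\psi=v-h/h'$ be nondecreasing (Ewerhart 2013). Let $r^*$ maximize $P$, and put $P^*=P(r^*)$.

By Myerson (1981), reserve price $r$ earns $R(r)=N\int_r^\infty\psi X\,dF$, and no incentive compatible, individually rational mechanism earns more than $R(r^*)$. This is the same function $R$ that Rong et al. use for GSP. Since $\psi\,dF=-dP$, the loss from using $r$ is
$$\Delta(r):=R(r^*)-R(r)=N\int_r^{r^*}X\,dP\le N\,X(\max\{r,r^*\})\,(P^*-P(r)).\tag{2}$$

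We need four consequences of regularity. The first is the half-concavity property of Singla and Wang (2024).

**Lemma 1.** *Let $F$ be regular, and let $a\le v\le t$ with $a<t$ and $q(t)>0$.*

*(a) $P$ is concave and nondecreasing with slope at most $1$ on $[0,r^*]$, and is nonincreasing afterwards.*

*(b) If $r^*\le a$, then $P^*-P(a)\le\frac{a-r^*}{t-a}\cdot\frac{P(a)-P(t)}{q(t)^2}$.*

*(c) If $P(a)\ge P(t)$, then $P(v)-P(t)\ge q(t)\,\frac{t-v}{t-a}\,(P(a)-P(t))$.*

*(d) $F(v)-F(a)\le\frac{v-a}{t-a}\cdot\frac{F(t)-F(a)}{q(t)}$.*

*Proof.* With right derivatives, $P'=q^2g$, where $g=h-vh'$ is nonincreasing and at most $h$. The function $g$ is nonnegative before $r^*$ and nonpositive from $r^*$ on. This gives (a). If $r^*\le a$, it also gives $P^*-P(a)\le(a-r^*)|g(a)|$ and $P(a)-P(t)\ge(t-a)q(t)^2|g(a)|$, which prove (b).

For (c), the function $k(v)=v/P(t)-h(v)$ is concave with $k(t)=0$, so $k(v)\ge\frac{t-v}{t-a}k(a)$. Now use $P(v)-P(t)=P(t)q(v)k(v)$. For (d), apply convexity of $h$ to $F(v)-F(a)=q(a)q(v)(h(v)-h(a))$. □

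## 3 Problem Formulation

The auction is repeated $M\ge2$ times with fresh values. Bidders know $F$ and maximize their utility in the current round. The auctioneer sees the submitted bids and knows $N$, $\theta$, $M$ and two numbers $B,H\ge1$. About $F$, she knows only that it belongs to the class $\mathcal F(B,H)$ of regular distributions with
$$P^*\ge1,\qquad r^*\le B,\qquad E_{V\sim F}(V-H)^+\le H/M.$$

The first two conditions fix the scale. They imply $1\le r^*\le B$, $q(r^*)\ge1/B$, $R(r^*)\ge1$ and $\Delta\le NB$. The third condition measures the tail:

- If values lie in $[0,B]$, it holds with $H=B$.
- If $F$ is MHR, it holds with $H=B(1+\ln M)$, since the hazard rate beyond $B$ is at least $1/B$.
- For a fixed log-normal distribution, it holds with $H=e^{O(\sqrt{\log M})}$.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $N$, $\theta$ and $B$.

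In each round the auctioneer announces a test $T(a,y)$ with $a,y\ge0$. After the bids are submitted, a fair coin sets the reserve price to $a$ or $a+y$. Thus $T(a,0)$ is the ordinary auction with reserve price $a$. We assume that bidders play the following symmetric equilibrium.

**Lemma 2 (Equilibrium of a test).** *There is a unique threshold $t\in[a+y,a+2y]$ with $t+\beta_a(t)=2(a+y)$. It is a Bayes-Nash equilibrium of $T(a,y)$ to abstain when $v<a$ and otherwise bid*
$$b(v)=\begin{cases}\beta_a(v),&a\le v<t,\\ \tfrac12(\beta_a(v)+\beta_t(v)),&v\ge t.\end{cases}$$
*A bid is at least $a+y$ exactly when $v\ge t$. The expected revenue is $\frac12(R(a)+R(t))$.*

*Proof.* The function $v+\beta_a(v)$ is continuous, strictly increasing, and between $v+a$ and $2v$. This determines $t$. For $v<t$ we have $b(v)\le\frac12(v+\beta_a(v))<a+y$, whereas $b(t)=a+y$.

A bidder who imitates type $s$ therefore expects
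$$A(s)=\tfrac12X(s)\,(\mathbf 1_{s\ge a}+\mathbf 1_{s\ge t})$$
clicks. By Eq. (1), she pays $sA(s)-\int_0^sA$ in expectation. As $A$ is nondecreasing, no imitation is profitable. Any other bid of at least $a$ lies in the jump of $b$ at $t$ or above the range of $b$. It receives the limiting clicks of $b(s)$ as $s\uparrow t$ or $s\to\infty$, respectively, at a price no lower than the limiting price, so it is not profitable either.

Finally, the payment of each type is the average of its payments under the known reserve prices $a$ and $t$. □

We want to minimize the total loss
$$L=M\,R(r^*)-E[\text{total revenue}]=E\sum_{i=1}^M\tfrac12\big(\Delta(a^{(i)})+\Delta(t^{(i)})\big),$$
where $a^{(i)}$ and $t^{(i)}$ are the lower reserve price and the threshold in round $i$. Since $R(r^*)\ge1$, the competitive ratio is at least $1-L/M$.

## 4 Estimation from the Bid Support

In $T(a,y)$, no bid falls strictly between $\beta_a(t)$ and $a+y$. The top of the bid support is $\frac12(m_a+m_t)$, compared with $m_a$ in $T(a,0)$. Define the *gap* and the *rise* by
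$$G=a+y-\beta_a(t),\qquad D=\tfrac12(m_t-m_a).$$

**Theorem 3 (Rise over gap).** *We have $t=a+y+G$ and*
$$2D=\int_a^tX(v)\,dv=2G\,X(t).\tag{3}$$
*In particular, if $G>0$, then $F(a+y+G)=x^{-1}(D/G)$.*

*Proof.* The definition of $t$ gives $t-(a+y)=G$ and $t-\beta_a(t)=2G$. The second equality in Eq. (3) now follows from Eq. (1). The first holds because $dm_r/dr=X(r)$. □

For example, take one slot, two bidders with values uniform on $[0,1]$, and reserve prices $1/4$ and $13/32$. The gap is $3/32$, and the top bid rises from $34/64$ to $37/64$. Theorem 3 returns $F(1/2)=1/2$.

To estimate these quantities, we run a *block* of $n\le M$ consecutive rounds of one test. Put $\delta=\delta_n=2\ln M/n$, so that $\delta\ge1/M$. A bidder abstains, bids below $a+y$, or bids at least $a+y$ with respective probabilities
$$\pi_1=F(a),\qquad\pi_2=F(t)-F(a),\qquad\pi_3=q(t).$$
From the observed frequencies $\hat\pi_i$, define $\pi_i^-=(\hat\pi_i-\delta)/2$ and $\pi_i^+=2\hat\pi_i+\delta$. Note that
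$$\pi_i^+=4\pi_i^-+3\delta.\tag{4}$$

We call the block *good* if the following hold:

1. $\pi_i^-\le\pi_i\le\pi_i^+$ for $i=1,2,3$.
2. If $\pi_2>\delta$, some value $s\in[a,t)$ drawn in the block has $F(t)-F(s)\le\delta$.
3. Some value $s$ drawn in the block has $q(s)\le\delta$.

For a binomial variable $S$ with mean $\mu$, Markov's inequality applied to $e^{\pm S}$ gives $\Pr[S\ge2\mu+z]\le e^{-z}$ and $\Pr[S\le(\mu-z)/2]\le e^{-z/2}$. Take $z=Nn\delta$ and recall that $N\ge2$. Each of the six inequalities in item 1 then fails with probability at most $M^{-2}$. Items 2 and 3 each fail with probability at most $e^{-Nn\delta}\le M^{-2}$. Given the past, a block is therefore good with probability at least $1-8M^{-2}$.

Now take one block of $T(a,y)$ and one of $T(a,0)$, both of length $n$. Let $\hat e$ be the largest bid below $a+y$ in the first block, or $a$ if there is none, and put $\hat G=a+y-\hat e$. Let $\hat D$ be the largest bid in the first block minus the largest bid in the second.

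**Lemma 4.** *If both blocks are good, $X(t)>0$ and $\delta<q(t)$, then*
$$0\le\hat G-G\le\frac{2Ny\delta}{X(t)},\qquad|\hat D-D|\le2NH\delta.$$

*Proof.* For $r\le s\le s'\le\infty$ with $X(s')>0$, Eq. (1) gives
$$0\le\beta_r(s')-\beta_r(s)=\frac{\int_s^{s'}(v-\beta_r(s))\,dX}{X(s')}\le\frac{N\int_s^{s'}(v-r)\,dF}{X(s')}.$$
By item 2, $\hat e=\beta_a(s)$ for some $s\in[a,t]$ with $F(t)-F(s)\le\delta$. Taking $r=a$ and $s'=t$ proves the first claim.

Next let $s$ be the largest value in either block. Then $q(s)\le\delta$, so $s>t$. Taking $s'=\infty$ gives $0\le m_r-\beta_r(s)\le N(H\delta+H/M)\le2NH\delta$ for $r\in\{a,t\}$. Each of the two largest bids thus falls short of the top of its support by between $0$ and $2NH\delta$. □

## 5 Algorithm and Competitive Ratio

The algorithm shrinks an interval containing $r^*$. As in bandit convex optimization (Agarwal et al. 2011), it doubles the sample size until it can decide on a direction, and a long wait certifies that the current tests are cheap.

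To find the direction, we compare the observed gap with the gap that would arise if $P$ were constant on $[a,t]$. For a test $T(a,y)$, define
$$Z(u,\gamma)=2\gamma\,x(u)-\int_a^{a+y+\gamma}x\Big(1-\frac{(1-u)(a+y+\gamma)}{v}\Big)dv.$$
Given bounds $u_0\le F(t)\le u_1$, let $\hat u$ be the point of $[u_0,u_1]$ at which $x$ is closest to $\hat D/\hat G$. Our statistic is $\hat Z=Z(\hat u,\hat G)$. A preliminary counting stage supplies $u_0$ and $u_1$ and settles the cases in which the direction is obvious.

Below, $J=\lceil\log_2M\rceil$ and $C_0$ is the constant in Lemma 7. The algorithm halts when the $M$ rounds are used up.

> **Algorithm 1: Reserve price search by A/B tests**
>
> Start with $[\ell,\ell']=[1,B]$. While $w=\ell'-\ell>1/M$, put $a=\ell+w/2$ and run the two stages below. The move LEFT sets $\ell'\leftarrow a+w/4$, and RIGHT sets $\ell\leftarrow a-w/4$. Either move ends the iteration.
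>
> **Counting stage.** For $n=1,2,4,\dots$, run a block of $T(a,w/8)$.
> 1. If $\pi_2^->w$ or $\pi_3^+<1/B$, move LEFT.
> 2. Otherwise, if $\delta_n>w/(24B^2)$, continue with the next $n$.
> 3. Otherwise, if $\pi_1^+<w/(4B)$, move RIGHT.
> 4. Otherwise, set $n_0=n$, $u_0=\pi_1^-$ and $u_1=\min\{\pi_1^++\pi_2^+,\,1-\frac1{8B}\}$, and enter the next stage.
>
> **Endpoint stage.** Let $y_j=2^{-j}w/(64B)$ for $j=1,\dots,J$. For $n=n_0,2n_0,\dots$, run a *pass* consisting of one block of each of $T(a,0),T(a,y_1),\dots,T(a,y_J)$. Compute $\hat Z_j$ for each $T(a,y_j)$.
> 1. If some $\hat Z_j>C_0H\delta_ny_j/u_0$, move RIGHT.
> 2. Otherwise, if some $\hat Z_j<-C_0H\delta_ny_j/u_0$, move LEFT.
>
> Once $w\le1/M$, use $T(\ell,0)$ in all remaining rounds.

**Theorem 5 (Polylogarithmic loss).** *For every $F\in\mathcal F(B,H)$, Algorithm 1 has total loss*
$$L\le C\,H\log^4M.$$
*Its competitive ratio is thus at least $1-CH\log^4M/M$. It changes the test $O(\log^3M)$ times.*

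The loss is therefore $O(\log^4M)$ for bounded regular distributions, $O(\log^5M)$ for MHR distributions, and $M^{o(1)}$ for regular log-normal distributions.

The proof rests on three lemmas. In each, we fix an iteration that starts with $r^*\in[\ell,\ell']$ and assume that all completed blocks are good. We write $t_0$ for the threshold of $T(a,w/8)$ and $t_j$ for that of $T(a,y_j)$. Then $a<t_J\le\dots\le t_1\le t_0$ and $w/8\le t_0-a\le w/4$.

**Lemma 6 (Counting stage).** *A move made in the counting stage keeps $r^*$ in the interval, and the stage loses $O(\log M)$. If the endpoint stage is entered, then $\Delta\le Cw$ on $[a,t_0]$, and for $1\le j\le J$,*
$$4y_j\le\frac{w}{32B}\le u_0\le F(a)\le F(t_j)\le u_1\le Cu_0,\qquad F(t_j)-F(a)\le Cy_j.\tag{5}$$

*Proof.* If $\pi_2>w$, then $P(t_0)-P(a)=(t_0-a)\pi_3-a\pi_2<0$, so $r^*<t_0$. If $\pi_3<1/B\le q(r^*)$, again $r^*<t_0$. If $\pi_1<w/(4B)$, then $r^*\ge P^*\ge P(a)>a-w/4$. All moves are therefore correct.

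We claim that a block which does not cause LEFT certifies
$$\Delta\le C(w+\delta)\quad\text{on }[a,t_0].\tag{6}$$
This is trivial if $\delta>1/(8B)$. Otherwise, Eq. (4) gives $\pi_3\ge1/(8B)$ and $\pi_2\le4w+3\delta$. Thus $P(a)-P(t_0)\le a\pi_2\le C(w+\delta)$. Also $P^*-P(a)\le C(w+\delta)$, by Lemma 1(a) if $a\le r^*$ and by Lemma 1(b) otherwise. Since $P$ is unimodal, Eq. (2) proves the claim.

If the stage starts only one block, it loses $O(1)$. Otherwise, let $n$ be the length of the next-to-last block started. Then $w<24B^2\delta_n$, so by Eq. (6) each round of the stage loses $O(\delta_n)$. There are fewer than $4n$ rounds, for a total of $O(\log M)$.

On entering the endpoint stage, we have $\delta\le w/(24B^2)\le1/(24B)$. Eq. (6) gives $\Delta\le Cw$ on $[a,t_0]$. Eq. (4) gives
$$u_0\ge\frac w{32B},\qquad\pi_2\le5w,\qquad\pi_3\ge\frac1{8B},\qquad u_1\le4u_0+5w.$$
In particular $F(t_0)\le u_1\le Cu_0$, which yields the chain in Eq. (5). The last bound in Eq. (5) is Lemma 1(d) on $[a,t_0]$. □

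The next lemma is the central estimate. Dividing by a small gap magnifies the error in $\hat u$ by a factor $1/y$. However, the leading terms of $\partial Z/\partial u$ cancel, which compensates exactly. Put $X_0=x(u_0)$.

**Lemma 7 (Accuracy of the statistic).** *There is a constant $C_0$ such that, in every completed pass and for every $j$,*
$$\Big|\hat Z_j-\int_a^{t_j}\omega_j(v)\,(P(t_j)-P(v))\,dv\Big|\le\frac{C_0H\delta y_j}{u_0},$$
*for a weight function $\omega_j\ge cX_0/u_0$.*

*Proof.* We drop the index $j$. By Section 2.1 and $u_1\le\min\{Cu_0,1-\frac1{8B}\}$, the following bounds hold on $I=[u_0/2,u_1]$:
$$cX_0\le x\le CX_0,\qquad\frac{cX_0}{u_0}\le x'\le\frac{CX_0}{u_0},\qquad|x''|\le\frac{CX_0}{u_0^2}.\tag{7}$$
For $u\in[u_0,u_1]$ and $\gamma\in[0,y]$, put $s=a+y+\gamma$ and $\varphi(v)=1-(1-u)s/v$. Since $a\ge1$, we have $u-2y\le\varphi(v)\le u$ on $[a,s]$. By Eq. (5), $\varphi(v)\in I$.

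*The exact value.* By Theorem 3,
$$Z(F(t),G)=\int_a^t\Big[x\Big(1-\frac{P(v)}v\Big)-x\Big(1-\frac{P(t)}v\Big)\Big]dv.$$
Both arguments of $x$ lie in $I$, and $v\le B$. By the mean value theorem and Eq. (7), this is an integral of the stated form.

*The input errors.* Lemma 4 applies because $\delta<1/(8B)\le q(t)$. Eq. (3) gives $\hat G\ge G\ge yX(a)/(2X(t))\ge cy$. Hence
$$|x(\hat u)-X(t)|\le\frac{|\hat D-D|+X(t)|\hat G-G|}{\hat G}\le\frac{CH\delta}{y}.$$
Together with Lemma 4 and Eq. (7), this yields
$$|\hat G-G|\le\frac{Cy\delta}{X_0},\qquad|\hat u-F(t)|\le\frac{CH\delta u_0}{yX_0}.\tag{8}$$

*The sensitivity.* First,
$$|\partial_\gamma Z|=x(u)+\int_a^sx'(\varphi(v))\frac{1-u}{v}\,dv\le CX_0.$$
Second, at $\gamma=G$ we have $s=t$, and
$$\partial_uZ=(2G-(t-a))\,x'(u)+\int_a^t\Big[x'(u)-\frac tv\,x'(\varphi(v))\Big]dv.$$
Since $|u-\varphi(v)|\le2y$ and $|t/v-1|\le2y$, the integrand is $O(yX_0/u_0^2)$. By Eqs. (3), (5) and (7),
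$$0\le t-a-2G=\int_a^t\Big(1-\frac{X(v)}{X(t)}\Big)dv\le\frac{Cy\,(F(t)-F(a))}{u_0}\le\frac{Cy^2}{u_0}.$$
Thus $|\partial_uZ(u,G)|\le Cy^2X_0/u_0^2$ for all $u\in[u_0,u_1]$.

Now pass from $(\hat u,\hat G)$ to $(\hat u,G)$ and then to $(F(t),G)$. By Eq. (8), $Z$ changes by at most $Cy\delta+CH\delta y/u_0$, as required. □

**Lemma 8 (Endpoint stage).** *A move made in the endpoint stage keeps $r^*$ in the interval, and the stage loses $O(H\log^3M)$.*

*Proof.* If test $j$ causes RIGHT, the integral in Lemma 7 is positive. Then $P$ is not nonincreasing on $[a,t_j]$, so $r^*>a$. Likewise, LEFT implies $r^*<t_j$. Both moves are correct.

Suppose a pass ends without a move, and put $\epsilon=H\delta/X_0\ge1/M$. By Lemma 7, whenever $P(t_j)-P(v)$ has constant sign on $[a,t_j]$,
$$\int_a^{t_j}|P(t_j)-P(v)|\,dv\le C\epsilon y_j.\tag{9}$$
We deduce in three steps that every test of the stage is cheap.

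*Step 1: $P(a)-P(t_1)\le C\epsilon$.* Suppose this difference is positive. By Lemma 1(c), the sign is constant for $j=1$, and the integral in Eq. (9) is at least $\frac12q(t_1)y_1(P(a)-P(t_1))$. Since $q(t_1)\ge1/(8B)$, the bound follows.

*Step 2: $P^*-P(a)\le CJ\epsilon$.* If $r^*\le a$, use Step 1 and Lemma 1(b), noting that $a-r^*\le w/2=64By_1$.

Suppose instead that $r^*>a$. For $v\in[t_J,r^*)$, let $j\ge1$ be the smallest index with $t_j\le v$. Then $v-a\le4y_j$ if $j\ge2$, and $v-a\le64By_1$ if $j=1$. By concavity,
$$P(t_j)-P(s)\ge P'(v)(t_j-s)\ge0\qquad\text{for }s\in[a,t_j].$$
Eq. (9) therefore gives $P'(v)\le C\epsilon/y_j\le C\epsilon/(v-a)$. Integrating over $[t_J,r^*)\subseteq[a+y_J,a+w/2]$ contributes at most $CJ\epsilon$. The remaining part of $[a,r^*]$ has length at most $2y_J\le1/M$, and contributes at most $\epsilon$ because $P'\le1$.

*Step 3: $\Delta\le CJH\delta$ on $[a,t_1]$.* By unimodality and Steps 1 and 2, $P^*-P\le CJ\epsilon$ on this interval, where also $X\le CX_0$. If $r^*>a$, then
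$$r^*(F(r^*)-F(a))=r^*q(a)-P^*\le(r^*-a)q(a)\le w.$$
In all cases, then, $F(r^*)\le u_1+w\le Cu_0$. As $x(u)$ is within constant factors of $u^{N-K}$, we get $X(r^*)\le CX_0$. Eq. (2) completes the step.

It remains to count rounds. The first pass has $(J+1)n_0$ rounds, where $n_0=O(\log M/w)$. Each loses $O(w)$ by Lemma 6, for a total of $O(\log^2M)$. If more than one pass is started, let $n$ be the block length of the next-to-last one. That pass made no move, so every round of the stage loses $O(JH\delta_n)$. The stage has fewer than $4(J+1)n$ rounds, and so loses $O(J^2H\log M)$. □

*Proof of Theorem 5.* With probability at least $1-8/M$, all completed blocks are good. The complementary event adds at most $8NB$ to $L$.

When all completed blocks are good, Lemmas 6 and 8 show that $r^*$ never leaves the interval and that each iteration loses $O(H\log^3M)$. This includes an iteration cut short by the horizon. Each move multiplies $w$ by $3/4$, so there are $O(\log M)$ iterations. Afterwards, each round loses $\Delta(\ell)\le N/M$. Finally, each iteration contains $O(J\log M)$ blocks, which bounds the number of changes. □

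**Corollary 9 (Sample size).** *For bounded regular distributions and for MHR distributions with $P^*\ge1$ and $r^*\le B$, $\tilde O(1/\epsilon)$ auctions suffice to find a reserve price $\bar r$ with $E\,R(\bar r)\ge(1-\epsilon)R(r^*)$.*

*Proof.* Run Algorithm 1 for $M$ rounds and output the lower reserve price of a uniformly random round. Then $E\,\Delta(\bar r)\le2L/M$. □

The method also tolerates small errors in the bids, such as rounding.

**Corollary 10 (Inexact bids).** *Suppose an adversary may move every bid by at most a known amount $\xi$, without moving it across either reserve price. Then a variant of Algorithm 1 loses $O(H\log^4M+M\sqrt\xi\log M)$.*

*Proof.* We may assume that $\xi$ is below a small constant. Replace $H\delta_n$ by $H\delta_n+\sqrt\xi$ in the endpoint stage, omit the tests with $y_j<\sqrt\xi$, and also stop searching once $w\le128B\sqrt\xi$.

The counts are unaffected. The estimate $\hat G$ moves by at most $\xi\le y_j\sqrt\xi$, so it remains at least $cy_j$, and $\hat D$ moves by at most $2\xi$. Hence Lemma 7 holds with $H\delta+\sqrt\xi$ in place of $H\delta$. So do Steps 1–3 of Lemma 8, because the remaining part in Step 2 now has length at most $\max\{1/M,4\sqrt\xi\}$. The final reserve price loses $O(1/M+\sqrt\xi)$ per round, and the perturbation changes the revenue of a round by at most $K\xi$. □

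## 6 Lower Bounds

Both lower bounds use distributions on $[0,8]$ that belong to $\mathcal F(8,8)$, where Algorithm 1 loses $O(\log^4M)$.

We use a standard fact. Suppose that, whatever the auctioneer chooses, the observation from one bidder has laws within squared Hellinger distance $\rho$ under two distributions. Conditioning round by round shows that the two transcripts have Hellinger affinity at least $(1-\rho)^{NM}$. Their total variation distance is therefore $O(\sqrt{M\rho})$.

The first bound is a two-point argument in the style of Huang, Mansour, and Roughgarden (2018). We include it to establish the separation within a single class.

**Theorem 11 (Truthful mechanisms).** *Suppose the auctioneer sees all past values and runs a dominant-strategy truthful, individually rational mechanism in each round. Then $L\ge c\sqrt M$ for some $F\in\mathcal F(8,8)$.*

This covers every reserve price policy in the GSP model of Rong et al. There, the bids of the lowest-revenue symmetric Nash equilibrium are functions of the values and the reserve price alone. Reserve price $r$ earns $R(r)$, as it does in the truthful VCG auction.

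*Proof.* For $0<\epsilon\le1/4$, define $F_\pm$ on $[0,8)$ by the convex functions
$$h_\pm(v)=1+(\tfrac12\pm\epsilon)(v-2)^++\frac{((v-4)^+)^2}{8-v}.$$
Both distributions have $P(2)=2$ and belong to $\mathcal F(8,8)$. Their densities $h'_\pm/h_\pm^2$ have ratio $1+O(\epsilon)$, so the laws of all $NM$ values are within total variation distance $C\epsilon\sqrt M$. On $(2,4)$ the virtual values are constant, with $\psi_+\ge2\epsilon$ and $\psi_-\le-2\epsilon$.

By Myerson's lemma, the loss in a round is at least the expected shortfall from the maximum virtual surplus. Let $\mathcal E$ be the event that all current values lie in $(2,4)$. It has probability at least $2^{-N}$ under $F_+$. Let $z$ be the total expected clicks allocated, which is the same function of past and current values under both distributions. On $\mathcal E$, the shortfall is at least $2\epsilon(\sum_j\theta_j-z)$ under $F_+$ and at least $2\epsilon z$ under $F_-$.

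The two losses in each round thus sum to at least $2\epsilon(2^{-N}-C\epsilon\sqrt M)$. Take $\epsilon$ to be a small constant times $M^{-1/2}$. □

**Theorem 12 (Revealed reserve prices).** *Let $\theta_1>\theta_2$, which includes the case of one slot. Every policy for the pay-your-bid auction that reveals the reserve price before bidding has $L\ge cM^{1/3}$ for some $F\in\mathcal F(8,8)$.*

We construct distributions on $[0,1]$ and multiply all values by $8$ at the end. Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi(0)=0$ and $\chi'(0)=1$. For a small constant $\kappa$ and small $\sigma>0$, put
$$F_\pm(v)=v\pm\kappa\sigma^2\chi\big((v-\tfrac12)/\sigma\big).$$
The densities satisfy $f=1+O(\kappa\sigma)$ and $f'=O(\kappa)$. Hence $h''=(f'q+2f^2)/q^3>0$, and both distributions are regular. The theorem follows from the next lemma.

**Lemma 13.** *For every revealed reserve price $r$, the laws of one bidder's action under $F_+$ and $F_-$ are within squared Hellinger distance $O(\sigma^3)$.*

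*Proof.* It suffices to compare $\tilde F=F_\pm$ with the uniform distribution $F$. Tildes refer to $\tilde F$, and we write $\beta$ for $\beta_r$. If $r\ge\frac12+\sigma$, the laws coincide. Otherwise put $v_0=\max\{r,\frac12-\sigma\}$. Abstention contributes $O(\sigma^4)$ to the distance. Bids up to $\beta(v_0)=\tilde\beta(v_0)$ have the same law.

Since $\theta_1>\theta_2$, the functions $X$ and $X'$ are bounded above and below by positive constants on $[v_0,1]$. On this interval, both $v-\beta(v)$ and $\beta'(v)=(v-\beta(v))X'(v)/X(v)$ are therefore within constant factors of $v-r$. The bid density at $b=\beta(v)$ is
$$\frac{x(F(v))}{x'(F(v))\,(v-b)}.\tag{10}$$
The same statements hold for $\tilde F$.

Define $\rho(v)=\sigma$ for $v\le\frac12+2\sigma$, and $\rho(v)=\sigma^3/(v-r)^2$ otherwise. Then $\rho\le\sigma$ and $\int_{v_0}^1\rho^2=O(\sigma^3)$. We claim that
$$|\tilde\beta(v)-\beta(v)|\le C\rho(v)(v-r)^2\quad\text{on }[v_0,1].\tag{11}$$
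In the first range, use $\beta(v)-r=\int_r^v(s-r)X'(s)\,ds/X(v)$ together with $|\tilde X'-X'|\le C\sigma$ and $|\tilde X-X|\le C\sigma^2$. In the second range, $\tilde X(v)=X(v)$, so Eq. (1) bounds the difference by $C\int|\tilde X-X|\le C\sigma^3$.

Let $v_1=1-C'\sigma^3$ for a large constant $C'$. By Eq. (11), $\beta(v_1)\le\tilde\beta(1)$. Each $v\in(v_0,v_1]$ thus has a counterpart $\tilde v\in[v_0,1]$ with $\tilde\beta(\tilde v)=\beta(v)$. The lower bound on $\tilde\beta'$ gives
$$c\,|\tilde v-v|\,(v-r)\le|\tilde\beta(\tilde v)-\tilde\beta(v)|=|\beta(v)-\tilde\beta(v)|.$$
Hence $|\tilde v-v|\le C\rho(v)(v-r)$, and also $|\tilde F(\tilde v)-F(v)|\le C\rho(v)$. By Eq. (10), the two bid densities at $\beta(v)$ have ratio $1+O(\rho(v))$. These bids contribute $O(\int\rho^2)=O(\sigma^3)$ to the distance.

The remaining bids exceed $\beta(v_1)$. They have probability $O(\sigma^3)$ under both distributions, because $|\tilde v_1-v_1|=O(\sigma^3)$. □

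*Proof of Theorem 12.* We have $P_\pm(\frac12)=\frac14$, so the rescaled distributions belong to $\mathcal F(8,8)$. Also $P'_\pm(\frac12)=\mp\kappa\sigma/2$ and $-3\le P''_\pm\le-1$. By Eq. (2), every $r\ge\frac12$ loses at least $c\sigma^2$ under $F_+$, and every $r<\frac12$ loses at least $c\sigma^2$ under $F_-$.

Take $\sigma$ to be a small constant times $M^{-1/3}$. By Lemma 13, the transcripts are within total variation distance $1/2$. In every round, therefore, $\Pr_+[r\ge\frac12]+\Pr_-[r<\frac12]\ge\frac12$. The two total losses sum to at least $cM\sigma^2/2=\Omega(M^{1/3})$. □

## 7 Conclusion and Discussion

We showed that the cost of learning the reserve price in finitely repeated ad auctions can be polylogarithmic in the number of rounds. Formats that are revenue equivalent for an informed auctioneer can thus differ exponentially in what they cost an uninformed one. The result also gives a reason for concealing reserve prices that needs only risk-neutral bidders with independent private values.

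The guarantee has limits. It assumes that bidders know the distribution, ignore future rounds, and bid close to the equilibrium of Lemma 2. Unlike the bound of Rong et al., it requires a scale bound $B$ and a tail bound $H$, and it is not polylogarithmic for power-law tails. The constants are large, and we have not evaluated the algorithm experimentally.

We do not know the best possible power of $\log M$. It also remains open whether similar rates hold for asymmetric bidders, or for GSP in Bayes-Nash equilibrium, where an efficient equilibrium need not exist (Gomes and Sweeney 2014).
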